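# Hypothesis Testing with a Single Shuffled Message

Claude

*Autonomous unpublished manuscript*

## Abstract

We study statistical inference in the single-message shuffle model of differential privacy (DP). For every pair of distributions, we determine the number of users needed to tell them apart, up to a universal constant. We do the same for convex composite hypotheses, and we determine the minimax error of every affine functional on a convex model. In each case, with $n$ users and failure probability $\beta$, the best $(\varepsilon,\delta)$-DP protocol is as accurate, up to constants, as the best trusted curator with pure privacy parameter $\varepsilon\sqrt{\ln(1/\beta)/\min\{n,\ln(1/\delta)\}}$. The optimal protocols are randomized response on bins. The lower bound covers arbitrary randomizers and public coins. The results hold for $\varepsilon\le1$ and $\delta\le\min\{\beta,(\varepsilon/3)^3\}$.

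## 1 Introduction

The accuracy attainable under differential privacy (Dwork et al., 2006) depends on whom the users trust. In the central model they hand their data to a curator. In the local model they randomize it themselves. The shuffle model (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) lies in between: the randomized messages are anonymized before anyone reads them. In its simplest form, each user sends one message.

A basic question about any such model is how many samples it needs to distinguish two given distributions $P$ and $Q$. Canonne et al. (2019) answered it in the central model. In the local model with $\varepsilon\le1$, the answer is $\Theta(1/(\varepsilon^2\,\mathrm{TV}(P,Q)^2))$ (Duchi et al., 2018). To our knowledge, the question has remained open in the single-message shuffle model.

The standard tools are lossy in both directions. The optimal central test sums a real-valued statistic, but single-message summation of real numbers has worst-case squared error of order $n^{1/3}$ (Balle et al., 2019). The usual lower bound technique reduces to $(\varepsilon+\ln n,\delta)$-local DP (Cheu et al., 2019), which is insensitive to small $\varepsilon$ and misses factors of $\ln(1/\delta)$.

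**Our Contributions.** We settle this question. Write $N_{\rm loc}$, $N_{\rm sh}$ and $N_{\rm cen}$ for the sample complexities in the three models at error probability $\beta$. We show that for every $P$ and $Q$,
$$
N_{\rm sh}(\varepsilon,\delta)\;\asymp\;\min\Big\{N_{\rm loc}(\varepsilon),\;N_{\rm cen}\Big(\varepsilon\sqrt{\tfrac{\ln(1/\beta)}{\ln(1/\delta)}}\Big)\Big\},
$$
where both terms have closed forms (Corollary 6). The polynomial loss seen in summation therefore never appears in testing. When $\ln(1/\delta)=O(\ln(1/\beta))$, one shuffled message is as good as an $\varepsilon$-DP curator. The characterization extends to convex composite hypotheses (Theorem 5) and to the estimation of affine functionals (Theorem 10).

Our protocols use an idea from label DP. B. Ghazi et al. (2023) proved that the best way to privatize a real label with a known prior is *randomized response on bins*: merge the labels into intervals adapted to the prior, and randomize the interval. We treat the test statistic as the label. For simple hypotheses, their mechanism followed by a shuffler is optimal up to constants (Proposition 8). To prove this, and to handle composite problems, we analyze explicit bins of geometrically growing width (Algorithm 1).

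A shuffled randomizer need not be locally private, so the converse requires a separate argument. We obtain it by applying the privacy guarantee to a product of functions of the individual messages (Lemma 9).

**Organization.** Section 2 defines the model and the divergence that governs it. Section 3 presents the results, the protocol and the lower bound. Section 4 works out examples, Section 5 discusses earlier work, and Section 6 lists open questions. Proofs not given in Section 3 or 4 are in the Appendix.

## 2 Preliminaries

Each of $n$ users holds an independent sample from an unknown distribution on a measurable space $\mathcal X$. All distributions in a given problem have densities with respect to one $\sigma$-finite measure. We write $Pg=\int g\,dP$. The symbols $\asymp$ and $\lesssim$ hide universal constants only.

**Definition 1** (DP; Dwork et al., 2006). A randomized map $\mathcal A$ on $\mathcal X^n$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one entry. When $\delta=0$ we say *$\varepsilon$-DP*. A *central* algorithm is any such map.

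**Definition 2** (Single-message protocol; Cheu et al., 2019). A public random variable $R$, independent of the data, selects a Markov kernel $W$ from $\mathcal X$ to a standard Borel message space. Each user independently applies $W$ to their sample. The analyzer sees $R$ and the $n$ messages in uniformly random order. The protocol is *$(\varepsilon,\delta)$-DP* if this view is. It is *private-coin* if $R$ is constant.

A procedure *tests $\mathcal P$ against $\mathcal Q$ with error $\beta$* if it names the correct class with probability at least $1-\beta$ under every distribution in either class.

Given $P$ and $Q$, let $\mu=(P+Q)/2$, and define $r:\mathcal X\to[-1,1]$ by $P=(1+r)\mu$ and $Q=(1-r)\mu$. Then $\mathrm{TV}:=\mathrm{TV}(P,Q)=\mu|r|$.

**Definition 3** (Clipped divergence). For $\eta\ge0$,
$$
K_\eta(P,Q)=\max_{|g|\le\eta}\Big[Pg-Qg-\tfrac12Pg^2-\tfrac12Qg^2\Big]. \tag{1}
$$

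The bracket equals $\mu(2rg-g^2)$, so the maximizer is $r$ clipped to $[-\eta,\eta]$. Hence $K_\eta=\mu\,h_\eta(r)$, where $h_\eta(r)=r^2$ for $|r|\le\eta$ and $h_\eta(r)=2\eta|r|-\eta^2$ otherwise. It follows that
$$
\mu(r^2;|r|\le\eta)\le K_\eta,\qquad \eta\,\mu(|r|;|r|>\eta)\le K_\eta, \tag{2}
$$
$$
\min\{\eta,\mathrm{TV}\}\cdot\mathrm{TV}\le K_\eta\le\min\{1,2\eta\,\mathrm{TV}\}. \tag{3}
$$
For the lower bound in (3), take $g=\min\{\eta,\mathrm{TV}\}\operatorname{sign}(r)$. By (1), $K_\eta$ is jointly convex in $(P,Q)$ and non-decreasing in $\eta$, and $K_{c\eta}\ge cK_\eta$ for $c\in[0,1]$.

## 3 Optimal Single-Message Protocols

We work in the following range of parameters.

**Assumption 4.** $0<\varepsilon\le1$, $\;0<\beta\le1/16$, and $0\le\delta\le\min\{\beta,(\varepsilon/3)^3\}$.

Throughout, with $m=\infty$ when $\delta=0$, we set
$$
L=\ln(1/\beta),\qquad m=\ln(1/\delta),\qquad k=\min\{n,m\},\qquad \eta=\varepsilon\sqrt{L/k}. \tag{4}
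$$
Since $L\le m$, we have $\eta\le1$ whenever $n\ge L$.

**Theorem 5.** *Under Assumption 4, let $\mathcal P,\mathcal Q$ be non-empty convex classes, and let $K=\inf_{P\in\mathcal P,Q\in\mathcal Q}K_\eta(P,Q)$.*

*(i) If $nK\ge1000L$, then a private-coin $(\varepsilon,\delta)$-DP single-message protocol with $O(\log n)$ possible messages tests $\mathcal P$ against $\mathcal Q$ with error $\beta$.*

*(ii) If $nK<L/200$, then no $(\varepsilon,\delta)$-DP single-message protocol does so, even with public coins.*

*(iii) If $n\ge L$, then the same two conditions imply, respectively, the existence and the non-existence of a central $\eta$-DP test with error $\beta$.*

For simple hypotheses at constant error, part (iii) is essentially known (Canonne et al., 2019; Asi et al., 2024). We include a short proof so that the comparison is self-contained. Parts (i) and (ii) are the new ones.

**Corollary 6.** *Under Assumption 4, let $P\ne Q$, and let $N_{\rm sh}$ be the least $n$ for which an $(\varepsilon,\delta)$-DP single-message protocol tests $P$ against $Q$ with error $\beta$. With $\eta_*=\varepsilon\sqrt{L/m}$,*
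$$
N_{\rm sh}\asymp\min\Big\{\frac{L}{\varepsilon^2\,\mathrm{TV}^2},\ \frac{L}{K_{\eta_*}(P,Q)}\Big\}.
$$
*For $\delta>0$, the second term is $\asymp N_{\rm cen}(\eta_*)$, and $N_{\rm sh}\lesssim\sqrt{m/L}\cdot N_{\rm cen}(\varepsilon)$.*

### 3.1 Randomized Response on Bins: The Upper Bound

A curator would add noise to the average of a statistic $g$ with $|g|\le\eta$. Algorithm 1 estimates the same average from one message per user.

> **Algorithm 1.** Randomized response on geometric bins.
>
> **Parameters:** A statistic $g:\mathcal X\to[-\eta,\eta]$. Let $t>0$ solve $t(1+t)=512k/(\varepsilon^2n)$. Let $J\ge0$ be the least integer with $4^{-J}\le t$. Let $\Gamma=\{\pm2^{-j}:0\le j\le J\}$ and $d=|\Gamma|$.
>
> **Input:** A sample $x\in\mathcal X$.
>
> 1. Round $u=g(x)/\eta$ at random to a neighboring point $U\in\Gamma$, so that $\mathbb E\,U=u$.
> 2. Draw $Y\in\Gamma$ with $\Pr[Y=y\mid U]=(t+\mathbf 1[y=U])/(1+dt)$.
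>
> **Return** $Z=\eta(1+dt)Y$.

Step 2 is randomized response with local parameter $\varepsilon_0=\ln(1+1/t)$.

**Lemma 7.** *Under Assumption 4, let $n\ge L$. Shuffling $n$ outputs of any $\varepsilon_0$-DP randomizer is $(\varepsilon,\delta)$-DP. Moreover, Algorithm 1 has $d=O(\log n)$ and*
$$
\mathbb E[Z\mid x]=g(x),\qquad \mathbb E[Z^2\mid x]\le12\,g(x)^2+10240\,L/n,\qquad |Z|\le49 .
$$

The spacing of the bins matters. For small $t$, using $d$ equal bins gives rounding variance about $d^{-2}$ and randomization variance about $dt$, in units of $\eta^2$. The best total is about $t^{2/3}$, which is the source of the $n^{1/3}$ error in summation.

With geometric bins, the squares of the grid points have a bounded sum, so the randomization variance is $O(t)$. The rounding variance grows to order $u^2$. This would be too much for summing arbitrary numbers, but (1) already pays for the second moment of $g$.

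*Proof Sketch of Theorem 5(i).* A minimax theorem applied to (1) gives one statistic $g$ and one threshold that work for both classes. Under every $P$ in either class, $Pg$ lies on the correct side of the threshold by at least $(K+Pg^2)/2$. By Lemma 7, the variance of a message is at most a constant times this margin. Bernstein's inequality then gives error $e^{-\Omega(nK)}$. The full proof is in Appendix A. ∎

For simple hypotheses, the bins can be optimized exactly. B. Ghazi et al. (2023, Theorem 5) show that for every finitely supported prior on a real label $y$, the loss $\mathbb E(\hat y-y)^2$ is minimized over all $\varepsilon_0$-DP randomizers by randomized response on $\Phi(y)$, for some non-decreasing map $\Phi$. They compute $\Phi$ by dynamic programming.

**Proposition 8.** *Under Assumption 4, let $\mathcal X$ be finite and $nK_\eta(P,Q)\ge1000L$. Let each user run the above optimal $\varepsilon_0$-DP randomizer on the label $r(x)$, with the law of $r$ under $\mu$ as the prior. The shuffled messages are $(\varepsilon,\delta)$-DP, and their likelihood ratio test has error at most $\beta$.*

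### 3.2 A Product Statistic: The Lower Bound

Call two distributions $A,B$ *$(\varepsilon,\delta')$-close* if $A(S)\le e^\varepsilon B(S)+\delta'$ and $B(S)\le e^\varepsilon A(S)+\delta'$ for every event $S$.

**Lemma 9.** *Let $\varepsilon\le1$, and let $\rho,\nu$ be distributions on messages. Let $A$ be the law of a random permutation of a draw from $\rho\times\nu^{N-1}$, and let $B=\nu^N$. If $A$ and $B$ are $(\varepsilon,\delta')$-close, then every measurable $\varphi$ with $0\le\varphi\le\lambda$ and $\nu\varphi^2\le1$ satisfies*
$$
|\rho\varphi-\nu\varphi|\le2\varepsilon+(1+\lambda)\sqrt{\delta'}\,e^{N\nu\varphi^2/2}.
$$

*Proof.* Let $f=\varphi-\nu\varphi$. Since $\nu\varphi\le1$, we have $-1\le f\le\lambda$. The function $F(y_1,\dots,y_N)=\prod_i(1+f(y_i))$ is non-negative and unchanged by shuffling. By independence,
$$
BF=1,\quad AF=1+\rho f,\quad BF^2\le e^{N\nu\varphi^2},\quad AF^2\le(1+\lambda)^2e^{N\nu\varphi^2}.
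$$
The measure $(A-e^\varepsilon B)_+$ has mass at most $\delta'$ and is bounded above by $A$. Cauchy–Schwarz therefore gives $AF\le e^\varepsilon BF+\sqrt{\delta'AF^2}$. As $e^\varepsilon-1\le2\varepsilon$, this is the claimed bound on $\rho f$. Exchanging $A$ and $B$ gives $1\le e^\varepsilon(1+\rho f)+\sqrt{\delta'BF^2}$, so $-\rho f\le\varepsilon+\sqrt{\delta'BF^2}$. ∎

*Proof Sketch of Theorem 5(ii).* The last term in Lemma 9 stays negligible until $n\nu\varphi^2$ is of order $k$. After rescaling, this says that one user can move the mean of an additive statistic of the messages by only about $\varepsilon/\sqrt k$ of its standard deviation. We use this bound on samples with $|r|>\eta$, and data processing on the rest. Together they bound the Hellinger distance between the two message distributions. The full proof is in Appendix B, which also covers users shuffled in adaptive batches. ∎

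### 3.3 Estimating Affine Functionals

Let $\mathcal P$ be a non-empty convex class and $\psi:\mathcal P\to\mathbb R$ an affine functional, such as a mean or the value of a density at a point. Let $\mathrm{Err}_{\rm sh}$ be the infimum of all $e$ for which some $(\varepsilon,\delta)$-DP single-message protocol satisfies $\Pr_P[|\hat\psi-\psi(P)|>e]\le\beta$ for every $P\in\mathcal P$. Define $\mathrm{Err}_{\rm cen}$ in the same way for central $\eta$-DP algorithms.

**Theorem 10.** *Under Assumption 4, let $n\ge L$ and*
$$
\omega=\sup\{\psi(P)-\psi(Q):P,Q\in\mathcal P,\ K_\eta(P,Q)\le L/n\}.
$$
*Then $\mathrm{Err}_{\rm sh}$ and $\mathrm{Err}_{\rm cen}$ both lie in $[\omega/400,\,201\,\omega]$. The upper bound on $\mathrm{Err}_{\rm sh}$ is attained by an affine function of the average message of Algorithm 1.*

The proof is in Appendix D.

## 4 Examples

### 4.1 Coins and Rare Events

Let $0<\gamma\le1/2$. For $\mathrm{Ber}(\frac12+\gamma)$ against $\mathrm{Ber}(\frac12-\gamma)$, we have $|r|=2\gamma$, so $K_\eta\asymp\gamma\min\{\gamma,\eta\}$. For $\mathrm{Ber}(\gamma)$ against $\mathrm{Ber}(0)$, we have $K_\eta\asymp\gamma\eta$ when $\eta\le1$. Corollary 6 gives the following sample complexities, up to constants.

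| Pair | Local | Single-message shuffle | Central $\varepsilon$-DP |
|---|---|---|---|
| Coin | $\frac{L}{\varepsilon^2\gamma^2}$ | $\min\big\{\frac{L}{\varepsilon^2\gamma^2},\ \frac L{\gamma^2}+\frac{\sqrt{Lm}}{\varepsilon\gamma}\big\}$ | $\frac L{\gamma^2}+\frac L{\varepsilon\gamma}$ |
| Rare event | $\frac{L}{\varepsilon^2\gamma^2}$ | $\min\big\{\frac{L}{\varepsilon^2\gamma^2},\ \frac{\sqrt{Lm}}{\varepsilon\gamma}\big\}$ | $\frac L{\varepsilon\gamma}$ |

### 4.2 Heavy-Tailed Means

**Corollary 11.** *In Theorem 10, let $\psi$ be the mean, and let $\mathcal P$ consist of all densities on $\mathbb R$ with $\mathbb E|X|^p\le1$, where $p\ge2$. Then*
$$
\mathrm{Err}_{\rm sh}\asymp\min\Big\{1,\ \sqrt{\frac Ln}+\Big(\frac{\sqrt{L\min\{n,m\}}}{\varepsilon n}\Big)^{1-1/p}\Big\}.
$$

*Proof.* Let $s=L/n$, so that $s/\eta=\sqrt{Lk}/(\varepsilon n)$. We have $\psi(P)-\psi(Q)=2\mu(xr)\le2$. Suppose $K_\eta\le s$. Use Cauchy–Schwarz on $\{|r|\le\eta\}$, and Hölder's inequality with $|r|\le1$ on its complement. By (2), $\mu(xr)\le\sqrt s+(s/\eta)^{1-1/p}$.

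For the lower bound, first let $\mu$ be uniform on $[-1,1]$ and $r=\sqrt s\operatorname{sign}(x)$. This gives $\omega\ge\sqrt s$. Next let $\tau=\min\{1,s/(2\eta)\}$ and $M=\tau^{-1/p}/2$. Take $Q$ uniform on $[-\frac12,\frac12]$ and $P=(1-\tau)Q+\tau\,\mathrm{Unif}[M/2,M]$. Both lie in $\mathcal P$, and $K_\eta\le s$ by (3). Hence $\omega\ge\frac38\tau^{1-1/p}$. ∎

At $\delta=0$ and constant $\beta$, this recovers the local rate of Duchi et al. (2018).

## 5 Related Work

Canonne et al. (2019) showed that a noisy clipped log-likelihood ratio is an optimal central test. Asi et al. (2024) used a divergence of the same type as $K_\eta$ for instance-optimal central estimation. With several messages per user, such tests can be implemented by private summation (Balle et al., 2020).

In the local model, Pensia et al. (2023) studied large $\varepsilon$, motivated in part by shuffling. For general pairs, their bounds are minimax given the total variation and Hellinger distances, and are tight up to logarithmic factors. Kazemi et al. (2025) showed that sequential interaction saves at most a constant factor. E. Ghazi et al. (2026) proved that randomized response on likelihood ratio bins maximizes every $f$-divergence under pure local DP. Their theorem also yields the first step in our proof of Proposition 8. These channels can be combined with amplification by shuffling (Feldman et al., 2021), but the above works give no converse for shuffled protocols.

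For single-message protocols, Balle et al. (2019) used randomized response on equal bins for summation. Balcer and Cheu (2020) showed that shuffling adds nothing when $\delta=0$; Lemma 9 can be read as a quantitative counterpart for $\delta>0$. B. Ghazi et al. (2020) proved that single-message counting cannot reach central accuracy, and Chen et al. (2021) sharpened the reduction to local DP by a term depending on $\delta$. These are the closest lower bounds we know, and they do not give a tight bound for arbitrary $P$ and $Q$.

Testing in the shuffle model has also been studied for particular high-dimensional families (Cheu and Ullman, 2021; Canonne and Lyu, 2022). Our equivalence with the central model cannot extend to all high-dimensional tasks, since single-message selection is exponentially harder than central selection (B. Ghazi et al., 2021).

Unbiased rounding to powers of two is used in gradient compression (Horváth et al., 2022). The minimax step and the use of a modulus of continuity follow Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Rohde and Steinberger (2020) carried out that program in the local model.

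## 6 Conclusions and Future Directions

For convex testing problems and affine functionals, the cost of using one shuffled message in place of a curator is the change of privacy parameter in (4), and randomized response on bins attains it.

Three questions remain. First, we do not treat $\varepsilon>1$ or $\delta$ outside Assumption 4. Second, our lower bound uses the standard convention that all users in a shuffle run the same randomizer, and we do not know whether distinct randomizers can help. Third, our constants are loose, and it would be useful to find the exact asymptotic power of the best test.

## A Analysis of Randomized Response on Bins

We use three published results.

**Amplification** (Feldman et al., 2021, Theorem 3.1). Let $\theta=e^{\varepsilon_0}\le n/(16\ln(2/\delta))$. Shuffling $n$ outputs of an $\varepsilon_0$-DP randomizer is $(\varepsilon',\delta)$-DP with
$$
\varepsilon'\le\ln\Big(1+\frac{\theta-1}{\theta+1}\Big(8\sqrt{\frac{\theta\ln(4/\delta)}n}+\frac{8\theta}n\Big)\Big).
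$$

**Minimax** (Fan, 1953). Let $G$ be compact, Hausdorff and convex, and let $H$ be convex. If $\Psi:G\times H\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_G\inf_H\Psi=\inf_H\max_G\Psi$.

**Bernstein's inequality.** Suppose $Z_1,\dots,Z_n$ are i.i.d., with variance at most $v$ and $|Z_i-\mathbb EZ_i|\le M$. Their average $\bar Z$ deviates from its mean by at least $\Delta$ in a given direction with probability at most $\exp(-n\Delta^2/(2v+2M\Delta/3))$.

We apply the minimax theorem to the bracket in (1), possibly minus an affine function of $(P,Q)$. The set $G$ is the ball of radius $\eta$ in $L^\infty$ of the dominating measure, with the weak-$*$ topology. The map $g\mapsto Pg$ is continuous. The map $g\mapsto Pg^2=\sup_{w\in L^\infty}(2P(gw)-Pw^2)$ is convex and lower semicontinuous. So the hypotheses hold. We take a version of the resulting $g$ with $|g|\le\eta$ everywhere.

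### A.1 Proof of Lemma 7

**Privacy.** Let $\theta=1+1/t$ and $\sigma=t(1+t)=512k/(\varepsilon^2n)$. Then
$$
\sigma=\frac{\theta}{(\theta-1)^2}=\frac1{4\sinh^2(\varepsilon_0/2)}\le\frac1{\varepsilon_0^2}.
$$
If $n\le512m$, then $k\ge n/512$, so $\sigma\ge\varepsilon^{-2}$ and $\varepsilon_0\le\varepsilon$. The messages are then private even without shuffling.

Otherwise $k=m$. Since $\delta\le1/16$, we have $\ln(4/\delta)\le2m$, and
$$
\theta\le2+\frac1\sigma\le\frac{3n}{512m}\le\frac n{16\ln(2/\delta)}.
$$
So amplification applies. Using $\theta/n\le\sqrt{2m\theta/n}$, we get
$$
\varepsilon'\le\frac{\theta-1}\theta\cdot16\sqrt{\frac{2m\theta}n}=16\sqrt{\frac{2m}{\sigma n}}=\varepsilon .
$$

**Moments.** The grid satisfies $\sum_{y\in\Gamma}y=0$ and $\sum_{y\in\Gamma}y^2\le8/3$. Therefore
$$
\mathbb E[Z\mid U]=\eta U,\qquad \mathbb E[Z^2\mid U]\le\eta^2(1+dt)(U^2+8t/3).
$$
The first identity gives $\mathbb E[Z\mid x]=g(x)$.

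By the choice of grid, $U^2\le\max\{4u^2,4^{-J}\}\le4u^2+t$. If $J\ge1$, then $t<4^{1-J}$, so $Jt\le1$ in all cases. Hence $1+dt=1+2t+2Jt\le3+2t$. Since $|u|\le1$,
$$
\mathbb E[Z^2\mid x]\le\eta^2(3+2t)(4u^2+4t)\le\eta^2(12u^2+20\sigma).
$$
By (4), $\eta^2\sigma=512L/n$, which gives the second-moment bound. Also $|Z|\le\eta(3+2\sqrt\sigma)\le3+2\sqrt{512}\le49$.

Finally, $t\ge\min\{1,\sigma/2\}\ge1/n$, so $J\le1+\log_4n$. ∎

### A.2 Proof of Theorem 5(i)

Since $K\le1$, the hypothesis implies $n\ge L$. By the minimax theorem, there is a $g$ with $|g|\le\eta$ and
$$
\inf_{P\in\mathcal P}\big(Pg-\tfrac12Pg^2\big)-\sup_{Q\in\mathcal Q}\big(Qg+\tfrac12Qg^2\big)=K .
$$
Let $c$ be the midpoint of this infimum and supremum. For all $P\in\mathcal P$ and $Q\in\mathcal Q$,
$$
Pg-c\ge\tfrac12(K+Pg^2),\qquad c-Qg\ge\tfrac12(K+Qg^2). \tag{5}
$$
The users run Algorithm 1 with this $g$, and the analyzer answers $\mathcal P$ if and only if $\bar Z>c$.

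Fix $P\in\mathcal P$ and let $\Delta=Pg-c$. By Lemma 7 and $nK\ge1000L$, we have $\mathbb EZ^2\le12(Pg^2+K)\le24\Delta$ and $|Z-\mathbb EZ|\le50$. Bernstein's inequality bounds the error probability by $e^{-n\Delta/82}\le e^{-nK/164}\le\beta$. The case $Q\in\mathcal Q$ is symmetric. ∎

### A.3 Proof of Proposition 8

We introduce notation that is also used in Appendix B. For a randomizer $W$, let $WP$ denote the law of the message when the sample is drawn from $P$. Let $\nu=W\mu$, and define $\xi$ and $V$ by
$$
WP=(1+\xi)\nu,\qquad WQ=(1-\xi)\nu,\qquad V=V(W)=\nu\xi^2 .
$$
Then $|\xi|\le1$ and $\nu\xi=0$. The Hellinger affinity of $WP$ and $WQ$ is $\nu\sqrt{1-\xi^2}$, and
$$
1-V\le\nu\sqrt{1-\xi^2}\le1-V/2. \tag{6}
$$

On points of $\mu$-measure zero, let $r$ take any value in the support of the prior. When $x\sim\mu$, the conditional mean of $r(x)$ given the message is $\xi$. So the least squared error of any estimate of the label from the message is $\mu r^2-V(W)$.

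Let $W^*$ be the optimal label randomizer, and let $W$ be any $\varepsilon_0$-DP randomizer of the label. Since $W$ followed by $\xi$ competes with $W^*$,
$$
\mu r^2-V(W^*)\le\text{loss of }W^*\le\mu r^2-V(W).
$$
Hence $V(W^*)\ge V(W)$.

Take $W$ to be Algorithm 1 with $g$ equal to $r$ clipped to $[-\eta,\eta]$. Write $K=K_\eta(P,Q)$ and $\Delta=Pg-Qg=K+\mu g^2$. Lemma 7 gives $\nu Z^2\le12\Delta$, and so
$$
\Delta=2\nu(\xi Z)\le2\sqrt{12\,\Delta\,V(W)}.
$$
Thus $V(W^*)\ge K/48$. The sum of the two errors of the likelihood ratio test is at most the $n$th power of the affinity. By (6), this is at most $e^{-nK/96}\le\beta$. Privacy follows from Lemma 7. ∎

## B Proof of Theorem 5(ii)

It suffices to show that no protocol tests $P$ against $Q$ with error $\beta$ when $K:=K_\eta(P,Q)\le L/(200n)$. Suppose that one does.

**Step 1: There are at least $L/4$ users.** Any two datasets differ in at most $n$ entries. Applying the DP inequality $n$ times and averaging over the data gives
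$$
1-\beta\le e^{n\varepsilon}(\beta+n\delta)\le e^{2n}\beta .
$$
Since $\beta\le1/16$, this implies $n\ge L/4$.

**Step 2: Fixing the public coins.** Let $\pi_\pm$ be the probability measure proportional to $|r|\,\mathbf 1[\pm r>\eta]\,\mu$. If that measure is zero, let $\pi_\pm=\mu$. Given $R$, let $A_\pm$ and $B$ be the laws of the shuffled messages when the data come from $\pi_\pm\times\mu^{n-1}$ and from $\mu^n$, respectively.

These data distributions can be coupled to differ in only one entry. So the corresponding views, including $R$, are $(\varepsilon,\delta)$-close. The law of $R$ does not depend on the data. Therefore each of the four measures $(A_\pm-e^\varepsilon B)_+$ and $(B-e^\varepsilon A_\pm)_+$ has expected mass at most $\delta$.

By Markov's inequality, with probability at least $1/2$ over $R$, both $A_+$ and $A_-$ are $(\varepsilon,8\delta)$-close to $B$. Call such an $R$ *good*. Fix a good $R$, define $\nu,\xi,V$ for its randomizer as in Appendix A.3, and put $v=nV/L$. We will show that $v\le1/20$. We may assume $V>0$.

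**Step 3: Applying Lemma 9.** Let $a=k/6$ and $\lambda=\sqrt{a/(nV)}$. Assumption 4 gives $\sqrt{8\delta}\le\varepsilon\delta^{1/6}\le\varepsilon e^{-a}$. Hence
$$
\sqrt{8\delta}\,e^{a/2}\le\varepsilon e^{-a/2}\le\varepsilon\min\{1,a^{-1/2}\}.
$$
Let $\rho$ be $W\pi_+$ or $W\pi_-$. Apply Lemma 9 to $\varphi=\lambda\max\{\xi,0\}$ and to $\varphi=\lambda\max\{-\xi,0\}$. Both satisfy $\nu\varphi^2\le a/n\le1$. Since $\nu\xi=0$, we obtain
$$
|\rho\xi|\le\frac2\lambda\Big(3\varepsilon+\frac{\lambda\varepsilon}{\sqrt a}\Big)=\frac{\varepsilon}{\sqrt a}\big(6\sqrt{nV}+2\big)\le\eta\,(15\sqrt v+3). \tag{7}
$$
The last step uses $\varepsilon/\sqrt a=\eta\sqrt{6/L}$ and $L\ge\ln16$.

**Step 4: Bounding $V$.** Let $G(x)$ be the mean of $\xi$ on the message of a user holding $x$. Then
$$
V=\tfrac12(WP-WQ)\xi=\mu(rG).
$$
Jensen's inequality gives $\mu G^2\le V$, and $|\pi_\pm G|=|(W\pi_\pm)\xi|$ is bounded by (7). Split $\mu(rG)$ according to whether $|r|\le\eta$. By Cauchy–Schwarz and (2),
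$$
V\le\sqrt{KV}+\frac K\eta\max_\pm|\pi_\pm G|\le\sqrt{KV}+K(15\sqrt v+3).
$$
Divide by $V$, and use $K/V\le1/(200v)$:
$$
1\le\frac1{\sqrt{200v}}+\frac{15}{200\sqrt v}+\frac3{200v}.
$$
If $v>1/20$, the right side is less than $0.32+0.34+0.30<1$. Hence $v\le1/20$.

**Step 5: The test fails.** By Steps 1 and 4, $V\le L/(20n)\le1/5$. The two errors of any test sum to at least half the squared affinity of the observations. Shuffling cannot decrease affinity. By (6), for each good $R$ the errors therefore sum to at least
$$
\tfrac12(1-V)^{2n}\ge\tfrac12e^{-4nV}\ge\tfrac12\beta^{1/5}.
$$
Averaging over $R$ gives $2\beta\ge\frac14\beta^{1/5}$, that is, $\beta^{4/5}\ge1/8$. This contradicts $\beta\le1/16$. ∎

**Remark (adaptive batches).** Suppose the users are split into batches of fixed sizes that are shuffled separately. Each batch's randomizer may depend on earlier outputs, and must make that batch $(\varepsilon,\delta)$-DP for every history. Step 1 is unchanged. Steps 3 and 4 apply to each batch, because the bound in Lemma 9 only improves when $N\le n$. Backward induction over the batches shows that the transcript has affinity at least $(1-L/(20n))^n$. Step 5 then gives the same lower bound.

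## C Comparison with the Central Model

### C.1 Proof of Theorem 5(iii)

The argument works for any $\eta\in(0,1]$.

**Upper bound.** Take $g$ and $c$ from (5). Add Laplace noise of scale $2/n$ to $\frac1n\sum_ig(x_i)$, and compare the result with $c$. The sensitivity is $2\eta/n$, so this is $\eta$-DP.

Fix $P\in\mathcal P$ and let $\Delta=Pg-c$. Then $\Delta\ge K/2$ and $Pg^2\le2\Delta$. An error requires the sampling error or the noise to be at most $-\Delta/2$. Bernstein's inequality and the Laplace tail bound its probability by $e^{-n\Delta/19}+e^{-n\Delta/4}\le\beta$. The case $Q\in\mathcal Q$ is symmetric.

**Lower bound.** Fix $P,Q$ and let $K=K_\eta(P,Q)$. We first show that every $w>0$ with $\sup w\le e^{\eta/2}\inf w$ satisfies
$$
Pw\le e^{5K}\sqrt{Qw^2}. \tag{8}
$$
Normalize so that $Qw^2=1$, and write $w=1+u$. Then $|u|\le\eta$ and $Qu=-\frac12Qu^2$.

Where $|r|\le1/2$, we have $P\le3Q$ as measures. Elsewhere, $P\le2\mu$ and $h_\eta(r)\ge\eta/4\ge u^2/4$. Hence $Pu^2\le3Qu^2+8K$. Taking $g=u/4$ in (1),
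$$
Pu-Qu\le4K+\tfrac18(Pu^2+Qu^2)\le5K+\tfrac12Qu^2 .
$$
So $Pu\le5K$, which proves (8).

Let $\alpha(x_1,\dots,x_n)$ be the probability that an $\eta$-DP test with error $\beta$ answers $P$. Then $\alpha>0$, and changing one coordinate changes $\sqrt\alpha$ by a factor of at most $e^{\eta/2}$. This remains true after averaging $\alpha$ over any set of coordinates under $Q$. Applying (8) to one coordinate at a time gives
$$
1-\beta\le P^n\sqrt\alpha\le e^{5nK}\sqrt{Q^n\alpha}\le e^{5nK}\sqrt\beta .
$$
Thus $nK\ge L/11$. ∎

### C.2 Proof of Corollary 6

By (4), $\eta=\max\{\eta_*,\varepsilon\sqrt{L/n}\}$.

Suppose a test with $n$ users exists. By Theorem 5(ii), $nK_\eta\ge L/200$. If $n\ge m$, this says $n\gtrsim L/K_{\eta_*}$. If $n<m$, then (3) gives $2\varepsilon\sqrt{nL}\,\mathrm{TV}\ge L/200$, so $n\gtrsim L/(\varepsilon^2\mathrm{TV}^2)$.

Conversely, $n\ge1000L/K_{\eta_*}$ suffices by Theorem 5(i), since $\eta\ge\eta_*$. The value $n\ge10^6L/(\varepsilon^2\mathrm{TV}^2)$ also suffices, because (3) then gives
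$$
nK_\eta\ge\min\{n\,\mathrm{TV}^2,\ \varepsilon\sqrt{nL}\,\mathrm{TV}\}\ge1000L .
$$

Finally, Appendix C.1 shows that $N_{\rm cen}(\eta')\asymp L/K_{\eta'}$ for all $\eta'\in(0,1]$. The last claim follows from $K_{\eta_*}\ge\sqrt{L/m}\,K_\varepsilon$. ∎

## D Proof of Theorem 10

Let $s=L/n$. By convexity, for $P,Q\in\mathcal P$ and $u\in[0,1]$,
$$
K_\eta\big(P,\,P+u(Q-P)\big)\le u\,K_\eta(P,Q). \tag{9}
$$

**Lower bound.** Suppose an error $e<\omega/400$ is attained. Choose $P,Q$ with $K_\eta(P,Q)\le s$ and $\psi(P)-\psi(Q)>400e$. Let $Q'=P+(Q-P)/200$. Then $\psi(P)-\psi(Q')>2e$, so thresholding the estimator tests $P$ against $Q'$ with error $\beta$. But $K_\eta(P,Q')\le s/200$ by (9). This contradicts Appendix B in the shuffle model, and Appendix C.1 in the central model.

**Upper bound.** We may assume $\omega<\infty$. By (9), all $P,Q\in\mathcal P$ satisfy
$$
\psi(P)-\psi(Q)\le\omega\max\{1,K_\eta(P,Q)/s\}.
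$$
If $\omega=0$, then $\psi$ is constant and there is nothing to prove. Otherwise let $b=s/\omega$, so that $K_\eta(P,Q)-b\psi(P)+b\psi(Q)\ge-s$. By the minimax theorem, there is a $g$ with $|g|\le\eta$ such that for all $P,Q\in\mathcal P$,
$$
Pg-\tfrac12Pg^2-b\psi(P)+\tfrac s2\;\ge\;Qg+\tfrac12Qg^2-b\psi(Q)-\tfrac s2 .
$$
Choose $c$ between the supremum of the right side and the infimum of the left side. Then every $P\in\mathcal P$ satisfies
$$
|Pg-c-b\psi(P)|\le\tfrac12(s-Pg^2). \tag{10}
$$
In particular, $Pg^2\le s$.

Run Algorithm 1 with this $g$, and return $\hat\psi=(\bar Z-c)/b$. Lemma 7 gives $\mathbb EZ^2\le10252s$ and $|Z-\mathbb EZ|\le50$. By Bernstein's inequality,
$$
\Pr\big[|\bar Z-Pg|>200s\big]\le2e^{-1.4L}\le\beta .
$$
Outside this event, (10) gives $|\hat\psi-\psi(P)|\le201s/b=201\,\omega$.

In the central model, replace $\bar Z$ by $\frac1n\sum_ig(x_i)$ plus Laplace noise of scale $2/n$. The sampling error and the noise each exceed $100s$ in absolute value with probability at most $2e^{-50L}$. The same bound follows. ∎
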